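# The worst-case cost of digitization in the min max multi-trip drone location arc routing problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Drones; Location arc routing problem; Min–max objective; Digitization; Worst-case analysis

## Abstract

In the Min Max Multi-Trip drone Location Arc Routing Problem (MM-MT-dLARP), $P$ trucks launch drones of limited range that must service a set of lines in the plane with minimum makespan. The problem is solved by dividing each line into segments that cannot be split. We determine how much can be lost in this way, assuming that every line can be serviced whole, from some open launching point, with a fraction $\eta\le 1/3$ of the range to spare. With $k$ equal segments per line, the worst-case ratio between the digitized and the continuous makespan is

$$\Theta\big(\ln(P/\eta)+\min\{P,1/\eta\}+P\psi\big),$$

where $\psi=\ln(1/\eta)/\ln(k+1)$ if $k\le1/\eta$, and $\psi=1/(k\eta)$ otherwise. For every $k$, the first two terms remain a lower bound even if the intermediate points are placed optimally. For $\eta=1/3$, the ratio is $\Theta(\ln(3P)+P/k)$ under both equal and optimal placement. For $P\le1/\eta$, the best possible order, $P+\ln(1/\eta)$, is attained with only $O(\ln\ln(1/\eta))$ points per line, selected from a continuous solution. The lower bounds use sharply folded lines, depending on $k$, whose service cost equals their length.

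## 1. Introduction

A drone that inspects a pipeline or a power line may start and stop the inspection anywhere along it. This turns arc routing into a continuous problem. Campbell et al. (2018) proposed to digitize it, so that each line can be entered and left only at a finite set of points, and Campbell et al. (2021) used this approach for several drones with limited range. The continuous problem has been treated directly in special cases. For example, Díaz-Báñez et al. (2026) study the makespan for collinear segments and one base.

Corberán et al. (2025) introduced the MM-MT-dLARP. Each of $P$ trucks drives to a different launching point, from which its drone makes several flights of cost at most $L$. The largest total cost of a truck and its drone is minimized. Their branch-and-cut algorithm is applied to instances without intermediate points. Their matheuristic ends with a splitting phase, which adds midpoints and improves the solutions by 1.2% on average. This raises two questions: how large can the gain from intermediate points be, and how many points are needed to obtain it?

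The closest earlier result that we know concerns node routing. Archetti et al. (2006) proved that splitting deliveries saves at most a factor of two in capacitated vehicle routing. Worst-case savings have also been studied for truck-and-drone delivery (Wang et al., 2017; Morandi et al., 2023). We know of no published worst-case bound for the digitization of the MM-MT-dLARP.

Several of our tools come from distance-constrained routing and scheduling. Li et al. (1992) analyze the cutting of a long walk into feasible routes. Khuller et al. (2011) and Nagarajan and Ravi (2012) group customers geometrically by the range left on reaching them, and Friggstad and Swamy (2014) work with the excess of a route over the direct trip. We also use the rounding argument of Lenstra et al. (1990), tree splitting as in Even et al. (2004), and cones in the spirit of Yao (1982).

This paper makes three contributions. All of them assume that each line can be serviced whole from an open launching point at cost at most $(1-\eta)L$, with $\eta\le 1/3$.

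- We find the worst-case ratio for $k$ equal segments per line, up to absolute constants, for all $P$, $\eta$ and $k$. Without intermediate points it is $\Theta(P\ln(1/\eta))$. For $P\ge2$ and small $\eta$, a gain of this order can be present even when midpoints give no improvement.
- We find the loss that no bound on the number of points avoids, namely $\Theta(\ln(P/\eta)+\min\{P,1/\eta\})$. The difficulty is that digitization can force work shared by many trucks onto one of them. A planar load-sharing argument limits this effect. For $\eta=1/3$ the unavoidable loss is logarithmic in $P$, whereas in three dimensions it is $\Omega(\sqrt P)$.
- We show that selecting points from a solution can be far more economical than spacing them equally. If $\ln(1/\eta)\le P\le1/\eta$, then $O(\ln\ln(1/\eta))$ selected points per line attain the best order, while equal spacing needs $(1/\eta)^{\Omega(1)}$ segments.

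Section 2 defines the ratios. Section 3 contains the lower bounds, and Section 4 the matching upper bound. The selection of points is studied in Section 5, and Section 6 gives some conclusions.

## 2. The digitized problem

An instance $I$ has finitely many lines, which are rectifiable arcs in the plane. Deadheading costs the Euclidean distance. The service cost of a line is at least its length and is spread along it in proportion to length. There is a finite set $D$ of launching points, with truck costs $c_{0d}\ge0$, and there are $P\le|D|$ trucks. We scale so that **$L=2$**.

A *flight* is a closed walk from a launching point, of cost at most 2, made of finitely many deadheads and services of subarcs. A *solution* $X$ consists of a set $S\subseteq D$ of at most $P$ open points and finitely many flights from $S$ whose serviced subarcs partition the lines. Its makespan $t(X)$ is the maximum, over $d\in S$, of $2c_{0d}$ plus the cost of the flights from $d$. Replacing a service by deadheading, or straightening a deadhead, never increases the cost.

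We say that $X$ has *margin* $\eta$ if every line can be serviced whole, without interruption, by a flight from $S$ of cost at most $2-2\eta$. We fix one such *single-line flight* for each line. It need not belong to $X$. Throughout, $0<\eta\le1/3$. If all launching points are open, the rule $L=1.5L_{\min}$ of Corberán et al. (2025) gives margin $1/3$. If some are closed, as in their experiments, the margin must be checked on $S$ (see Remark 1).

A *$k$-digitization* divides each line into at most $k$ subarcs, called *segments*, each of which must be serviced without interruption. Let $t_k^{=}(I)$ be the optimal makespan when each line is divided into $k$ segments of equal cost. Let $t_k^{*}(I)$ be the infimum of the optimal makespans over all $k$-digitizations. We study

$$\rho^{=}(P,\eta,k)=\sup\frac{t_k^{=}(I)}{t(X)},\qquad \rho^{*}(P,\eta,k)=\sup\frac{t_k^{*}(I)}{t(X)},$$

where $I$ ranges over the instances with $P$ trucks and $X$ over their solutions with margin $\eta$. The case $k=1$ is the problem without intermediate points.

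Clearly $\rho^*\le\rho^=$. Also $\rho^*\ge1$: take one short straight line starting at a launching point, with the other launching points out of reach. All constants in $O$, $\Omega$ and $\Theta$ are absolute, and

$$\psi=\begin{cases}\ln(1/\eta)/\ln(k+1)&\text{if }k\le1/\eta,\\ 1/(k\eta)&\text{if }k>1/\eta.\end{cases}$$

## 3. Lower bounds

In the instances of this section, $|D|=P$, all launching points are open, truck costs are zero, and service costs equal lengths. In most of them, one launching point, the *hub*, provides the margin. The others are called *helpers*.

We describe the lines on an axis, allowing them to fold and overlap. To obtain a proper instance, keep the abscissas and give the vertices and launching points small ordinates, so that the lines become simple and pairwise disjoint and the launching points become distinct. Projection onto the axis does not increase costs, so our lower bounds on costs remain valid. The upper bounds that we use are strict, so they also remain valid if the ordinates are small enough.

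### 3.1. Equally spaced points

**Proposition 1.** *If $P\ge2$, then $\rho^=(P,\eta,k)=\Omega(P\psi)$.*

**Proof.** Place the hub at $1-2\eta$ and $P-1$ helpers at $1$. Let

$$b_j=\tfrac13(4k)^{-j},\qquad w_j=(1+\eta)b_j,\qquad x=\frac{\ln(1/(3\eta))}{\ln(4k)},\qquad J=\max\{1,\lfloor x\rfloor\}.$$

A line of type $j$ has the successive vertices $b_j+2kw_j,\ b_j,\ b_j+w_j,\ b_j$. Its last two edges form its *hairpin*. The line lies in $[b_j,b_{j-1})$, to the left of the hub. Take $P-1$ lines of each type $j=1,\dots,J$.

The hub can service a whole line at cost $2-4\eta+2\eta b_j<2-2\eta$, which gives the margin. Each helper can service one line of every type with three flights to $b_J$ and back, the $i$th flight servicing the $i$th edge of each line. Hence there is a solution with makespan at most 6.

A hairpin is a fraction $1/(k+1)<1/k$ of its line, so it lies within the last segment. A helper cannot service that segment, since $2(1-b_j)+2w_j>2$.

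Consider a hub flight that services some hairpins, and let $j$ be their largest type. Deleting these closed loops leaves a closed walk that reaches $b_j$. The widths $w_i$ of the hairpins therefore sum to at most $2\eta+b_j$. As $w_j>b_j$,

$$\text{the widths of all but one of these hairpins sum to less than }2\eta. \tag{1}$$

Give a hairpin of type $i$ the value $\min\{1,b_i/\eta\}$. By (1), the flight collects a value of at most 3. Its cost exceeds $2-4\eta\ge2/3$. Thus

$$t_k^=\ \ge\ \frac29(P-1)\sum_{j=1}^J\min\{1,b_j/\eta\}.$$

If $k>1/\eta$, the first term of the sum is $\psi/12$. Otherwise, the first term is at least $1/12$ and the first $\lfloor x\rfloor$ terms equal 1. The sum is then at least $(x+1)/24$, which is at least $\psi/48$ because $4k\le(k+1)^2$. ♦

**Corollary 1.** *For $P\ge2$ and $\eta\le1/48$, there is an instance that has a solution with margin $\eta$ and makespan at most 6, and that satisfies*

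$$t_2^==t_1^=\ \ge\ (P-1)\lfloor\log_8(1/(6\eta))\rfloor.$$

**Proof.** Take $k=2$ above and keep only the types with $b_j\ge2\eta$. Choose the ordinates so that the first edge of each line lies on its own ray from the hub. By (1), each hairpin needs a separate hub flight, of cost greater than 1. The midpoint of a line lies on its first edge, so the straight trip between the hub and the midpoint passes over the first half of the line. Servicing the second half therefore costs as much as servicing the whole line. ♦

Thus a splitting phase that stops when midpoints bring no improvement can miss a factor $\Omega(P\ln(1/\eta))$, even if it solves each discrete instance exactly.

**Remark 1.** The margin must refer to open points. The helpers in Proposition 1 form a solution by themselves, so raising the truck cost of the hub makes the ratio to that solution arbitrarily large.

### 3.2. Arbitrarily placed points

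A *tooth* over an interval crosses it three times: rightwards, leftwards and rightwards. Its *width* is the length of the interval. A tooth is *intact* if it lies within one segment. A $k$-digitization leaves all but at most $k-1$ teeth of each line intact.

Suppose that a flight from abscissa 1 services teeth in $(0,1)$ of total width $W$, and that the least abscissa it reaches is $b$. It crosses every abscissa in $(b,1)$ at least twice. It crosses an abscissa interior to $i\ge1$ of these teeth at least $3i\ge2+i$ times. Hence $2(1-b)+W\le2$, that is,

$$W\le2b. \tag{2}$$

**Proposition 2.** *For every $k$, $\rho^*(P,\eta,k)=\Omega(\ln(P/\eta))$.*

**Proof.** For $j\ge2$, let $b_j=2^{-j}$. Let $Z_j$ be the line formed by $2k$ consecutive teeth of equal width covering $[b_j,3b_j/2]$. Give an intact tooth of $Z_j$ a value equal to its width divided by $b_j$. In any $k$-digitization, each copy of $Z_j$ has value at least $1/4$.

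Consider a flight from abscissa 1 that services intact teeth and has least abscissa $b$. It meets only lines with $b_j\ge2b/3$, so by (2) it collects a value of at most 3. It costs more than 1. In a digitized solution with makespan $t'$, a truck at abscissa 1 therefore collects at most $3t'$. In the continuous problem, the same truck can service one line of every type present with three flights, one for each edge of the teeth.

(a) Place all $P$ launching points at 1. Take $P$ copies of each $Z_j$ with $b_j>2\eta$. There are $J\ge\log_2(1/\eta)-3$ types. A whole line can be serviced at cost $2-b_j<2-2\eta$. We have $3Pt'\ge PJ/4$, so $t'\ge J/12$.

(b) Place the hub at 0 and $P-1$ helpers at 1. Take $P-1$ copies of each $Z_j$ with $b_j\ge1/P$. There are $J\ge\log_2P-2$ types. The hub can service a whole line at cost $4b_j\le1<2-2\eta$. The value of a tooth is at most $P$ times its width, so the hub collects at most $Pt'$. Hence $4Pt'\ge(P-1)J/4$.

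In both cases there is a continuous solution with makespan at most 6. Together with $\rho^*\ge1$, the two bounds prove the result. ♦

**Proposition 3.** *For every $k$, $\rho^*(P,\eta,k)=\Omega(\min\{P,1/\eta\}+P/k)$.*

**Proof.** For the term $P/k$, fold one line of length 1 into a disc of small diameter $\delta$ that contains all the launching points. Sharing the line equally gives makespan at most $1/P+2\delta$, while some segment costs at least $1/k$.

For the other term, we may assume $P\ge3$. Let $M=\min\{P-1,\lfloor1/\eta\rfloor\}$ and $R=1-2\eta$, and take $M$ equally spaced unit vectors $u_1,\dots,u_M$. Place the hub at the origin, helper $i$ at $(R+1)u_i$, and any remaining launching points out of reach.

On the $i$th ray, give the point $(R+y)u_i$ the abscissa $y$. Line $i$ consists of $k$ teeth, over the intervals $[4^{-j}\delta,4^{1-j}\delta]$ for $j=1,\dots,k$. Helper $i$ can service it with three flights. For small $\delta$, the hub can service it whole at cost $2R+O(\delta)<2-2\eta$.

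After digitization, line $i$ has an intact tooth over some interval $[b,4b]$. By (2), helper $i$ cannot service it. The other helpers are at distance greater than 1 from $Ru_i$, so they cannot reach line $i$ if $\delta$ is small. The hub must therefore visit all $M$ lines.

The points $Ru_i$ are at least $4R/M\ge4\eta/3$ apart, so the lines are at least $\eta$ apart for small $\delta$. A hub flight that visits $m\ge1$ lines costs at least $2R+(m-1)\eta$. Hence $m\le5$, and the flight costs at least $2/3$. The digitized makespan is at least $2M/15$, against at most 6 in the continuous problem. ♦

**Remark 2.** In three dimensions there are $P-1$ unit vectors at mutual distance $\Omega(P^{-1/2})$. With these vectors and $\eta=1/3$, a hub flight visits $O(\sqrt P)$ lines, and the ratio is $\Omega(\sqrt P)$ for every $k$. The upper bound below must therefore use the geometry of the plane.

## 4. The upper bound

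Fix a solution $X$ with open set $S$, margin $\eta$ and makespan $t$. We construct digitized solutions with the same open set, so only the flight costs need to be bounded.

Call a flight *small* if it costs at most 1, and *large* otherwise. Two small flights from the same point can be concatenated. We may thus assume that each launching point has at most one small flight. It also has at most $t$ large flights, and $t>1$ if any large flight exists.

Define the *slack* functions

$$h_d(p)=1-|p-d|,\qquad h(p)=\max_{d\in S}h_d(p).$$

Both are 1-Lipschitz. Parametrize a flight from $d$ of cost $2T$ by cost, as $f:[-T,T]\to\mathbb R^2$. Since $|f(\tau)-d|\le T-|\tau|$,

$$h(f(\tau))\ge h_d(f(\tau))\ge1-T+|\tau|\ge|\tau|. \tag{3}$$

Applying (3) to the single-line flights shows that $h\ge\eta$ on every line.

### 4.1. Two standard tools

The first tool is the rounding argument of Lenstra et al. (1990).

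**Proposition 4.** *Suppose that finitely many items of positive cost are shared fractionally among some bins. Each item can be assigned to a bin holding a positive share of it so that, apart from at most one item, each bin receives a total cost no greater than its original load.*

**Proof.** Shift shares alternately around cycles of the bipartite support graph until it is a forest. This preserves all loads. Root each component at a bin. Assign each leaf item to its parent, which already holds all of it, and every other item to one of its children. A bin receives at most one item of the second kind. ♦

A *task* is a closed walk that services some segments. It starts at a point called its *anchor*. A segment of cost $c$ gives a task of cost at most $2c$ anchored at any of its points: deadhead to one end, service the segment, and deadhead back.

**Proposition 5.** *Let a deadheading walk pass through the anchors of some tasks, and let $Z$ be the total cost of the walk and the tasks. Let $A\subseteq S$ and $s>0$. Suppose that each task costs at most $s$, and that each anchor $p$ satisfies $h_d(p)\ge s$ for some $d\in A$. Then at most $1+2Z/s$ flights from $A$ perform all the tasks.*

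**Proof.** Insert the tasks into the walk, and group them by starting time into windows of length $s/2$. For each nonempty window, fly from a suitable $d$ to its first anchor $p$, at cost at most $1-s$. Follow the walk to the end of the window's last task, at cost at most $3s/2$. Return to $p$, at cost at most $s/2$, and then to $d$. The total is at most 2. ♦

### 4.2. Sharing tasks among the trucks

The next result is the only step that uses planarity. It concerns small tasks, each within reach of a launching point called its *owner*. An owner may lack the slack to perform its own task. We show that the owners can perform one another's tasks, except for a remainder that lies on short trees.

**Proposition 6.** *Consider $n$ tasks of cost at most $r$, where $0<r\le\eta$. Task $i$ has an anchor $p_i$ with $h(p_i)\ge\eta$ and an owner $d_i\in S$ with $|p_i-d_i|\le1$. Let $n_d$ be the number of tasks owned by $d$. All the tasks can be performed with $O(n_d+(1+nr)/\eta)$ flights from each $d\in S$.*

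**Proof.** A task with $|p_i-d_i|\le1/2$ is performed by one flight of its owner. To classify the others, tile the plane with squares of diameter $1/100$. Two tasks are in the same class if their anchors share a square and their owners share a square. Only $O(1)$ classes have an anchor within reach of a given launching point, so it suffices to treat one class.

*(a) A partial order.* Let $u$ be the unit vector from the anchor to the owner of one task of the class. Give $p_i$ orthogonal coordinates $(x_i,z_i)$, with $z$ in the direction of $u$. Throughout the square of the anchors, the gradient of each $h_{d_i}$ differs from $u$ by at most $2(1/50)/(1/2)<1/10$. As $h_{d_i}(p_i)\ge0$,

$$h_{d_i}(p_j)\ \ge\ z_j-z_i-|p_j-p_i|/10. \tag{4}$$

Write $i\prec j$ if $z_j-z_i\ge|x_j-x_i|$, ordering tasks with equal anchors by their indices. This is a partial order, and $i\prec j$ implies $|p_j-p_i|\le\sqrt2(z_j-z_i)$. The path that visits an antichain in order of $x$ has length at most $\sqrt2$ times its range in $x$.

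For each nonminimal task $j$, choose as its *parent* a maximal task among those preceding $j$. The children of any task then form an antichain.

*(b) A tree.* Join the minimal tasks by a path in order of $x$. Its length is less than 1, and its first node will be the root. Join each task $i$ directly to its children $j$ with $z_j-z_i<4r$, by edges of length less than $6r$.

Divide the other children of $i$ into nonempty *groups*. The group of scale $s\in\{4r,8r,\dots\}$ contains those with $s\le z_j-z_i<2s$. For each group, add a path that starts at $i$ and visits the group in order of $x$. Its length is at most $2\sqrt2s+4\sqrt2s\le9s$.

This gives a rooted tree on the class. Define the *size* of any part of it as its total edge length plus $r$ for each node. The size of the tree is at most $1+7nr$ plus the total length of the group paths.

*(c) Sponsors.* Order the groups of $i$ by increasing scale. The *sponsor* of each of the first two is $i$. The sponsor of each later group is a member of the group two places before it. Every task sponsors at most three groups.

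Let $c$ sponsor a group of $i$ of scale $s$. Then $c=i$ or $i\prec c$, and $z_c-z_i\le s/2$. Let $j$ lie in the subtree rooted at the first member of the group, and put $G=z_j-z_i$. We have $i\prec j$ and $G\ge s$, so (4) gives

$$h_{d_c}(p_j)\ \ge\ \frac G2-\frac{\sqrt2}{10}\Big(G+\frac G2\Big)\ \ge\ \frac s4. \tag{5}$$

*(d) Pruning.* The *branch* of a node is its current subtree together with the edge above it. Process the groups by decreasing depth of their first members. Each step deletes branches only within the branch of that first member. The path of a group is therefore still intact when the group is processed.

Let the group have scale $s$ and path length $b\le9s$. Within the branch of its first member, take a deepest node $v$ whose branch has size at least $b$. Every branch immediately below $v$ has size less than $b$. If these branches have total size less than $b$, delete the branch of $v$. Otherwise, delete them one at a time until the deleted size reaches $b$.

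In both cases, the size of the tree falls by at least $b$, and the deleted tasks lie in a tree of size at most $2b+r\le19s$. Double the edges of that tree to obtain a walk. By (5), the inequality $r\le s/4$ and Proposition 5, the sponsor's owner performs the deleted tasks with $O(1)$ flights. Over all groups, each $d$ makes $O(n_d)$ such flights.

At the end, the remaining tree has size at most $1+7nr$. Double its edges and apply Proposition 5 with $A=S$ and $s=\eta$. The remaining tasks take $O((1+nr)/\eta)$ flights. ♦

### 4.3. Short segments

A segment is *short* if its cost is at most $h(p)/12$ for every point $p$ on it. Otherwise it is *long*.

**Proposition 7.** *Consider a digitization in which every segment costs at most a fraction $1/k$ of its line, and let $m=\min\{k,P\}$. The short segments can be serviced by flights whose total cost at each $d\in S$ is*

$$O\Big(t\ln(P/\eta)+tP\min\{1,1/(m\eta)\}\Big).$$

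**Proof.** Each line costs at most $\min\{2,Pt\}$, so each segment costs at most $\min\{2,Pt\}/m$.

We divide the flights of $X$ into *blocks*. A small flight is one block. For a large flight $f$, let

$$H=\max\{h(f(0)),\eta\},\qquad a=\min\{H/2,\,8/m\}.$$

Its *central block* is $|\tau|\le a$. Its *outer blocks* are its portions with $\tau\in[s,2s]$ or $\tau\in[-2s,-s]$, for $s=a,2a,4a,\dots$. There are $O(\ln(P/\eta))$ of them, since $a\ge\eta/(2P)$.

Apply Proposition 4 to the short segments, using as shares the service costs incurred in the blocks. Each segment becomes a task anchored at one of its points in its assigned block. We treat the three kinds of block separately.

*(a) Small flights.* Along a small flight from $d$ we have $h_d\ge1/2$, and each task costs at most $1/6$. The flight and its tasks cost $Z\le3t+2Pt/m$ in total. If $Z\le2$, they form one flight. Otherwise, apply Proposition 5 with $A=\{d\}$ and $s=1/2$. In either case, the cost at $d$ is $O(Z)=O(Pt/m)$, which is within the stated bound.

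*(b) Outer blocks.* A short segment containing $f(\tau)$, with $|\tau|\ge a$, costs at most $|\tau|/4$. Indeed, if $a=H/2$, then $h(f(\tau))\le H+|\tau|\le3|\tau|$. If $a=8/m$, the segment costs at most $2/m=a/4$.

In the block of scale $s$, each task therefore costs at most $s$. The block and its tasks cost at most $s+2(s+s/2)=4s$. By (3) and Proposition 5, nine flights from the original launching point suffice. This gives $O(t\ln(P/\eta))$ flights at each point.

*(c) Central blocks.* Every point of a line in a central block satisfies $H/2\le h\le3H/2$. This follows from $a\le H/2$, the Lipschitz property, and $h\ge\eta$ on the lines. Each assigned segment thus costs at most $\min\{H/8,2/m\}=a/4$.

The block and its tasks cost at most $2a+2(2a+a/4)=13a/2$. By Proposition 5 with $A=S$ and $s=a$, fourteen flights suffice. Hence all central blocks need at most $14Pt$ flights, which proves the bound if $m<68/\eta$.

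If $m\ge68/\eta$, combine the tasks of each central block into one task. This task starts at one of their anchors and traverses the block once in each direction. It costs at most $17a/2\le68/m\le\eta$, and its owner is the launching point of the original flight. Apply Proposition 6 with $r=68/m$, $n\le Pt$ and $n_d\le t$. As $t>1$ and $m\le P$, each point launches $O(Pt/(m\eta))$ flights. ♦

### 4.4. The ratio for equally spaced points

**Proposition 8.** *With $k$ equal segments per line, $O(Pt\psi)$ lines contain a long segment.*

**Proof.** If $k\ge24/\eta$, all segments are short. Assume $k<24/\eta$.

Let the *weight* of an arc be the integral of $1/h$ with respect to service cost. This is a version of the quasihyperbolic length of Gehring and Palka (1976). By (3), a flight of cost $2T$ services a weight of at most

$$2\int_{1-T}^1\frac{du}{\max\{\eta,u\}}\ \le\ 2T\int_0^1\frac{du}{\max\{\eta,u\}}=2T\big(1+\ln(1/\eta)\big),$$

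because the integrand is nonincreasing. The total weight of the lines is thus $O(Pt\ln(1/\eta))$.

Suppose that a line has a long segment of cost $c$. It contains a point with $h<12c$, and the line continues for a cost of at least $kc/2$ on one side of that point. Its weight is at least

$$\int_0^{kc/2}\frac{du}{12c+u}=\ln(1+k/24)\ \ge\ \frac{\ln(k+1)}{24}.$$

There are therefore $O(Pt\ln(1/\eta)/\ln(k+1))$ such lines. This is the claim for $k\le1/\eta$. For $1/\eta<k<24/\eta$, the count is $O(Pt)$ and $\psi\ge1/24$. ♦

**Theorem 1.** *For all $P\ge1$, $0<\eta\le1/3$ and $k\ge1$,*

$$\rho^=(P,\eta,k)=\Theta\big(\ln(P/\eta)+\min\{P,1/\eta\}+P\psi\big).$$

**Proof.** The lower bound follows from Propositions 1–3. For $P=1$, Proposition 1 is not needed, since $\psi=O(\ln(1/\eta))$.

For the upper bound, service the long segments of each line along its single-line flight. By Proposition 8, this costs $O(Pt\psi)$ in total. Service the short segments as in Proposition 7. If $m=P$, then $P\min\{1,1/(m\eta)\}=\min\{P,1/\eta\}$. If $m=k$, this quantity is at most $2P\psi$. Truck travel adds at most $t$. ♦

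**Corollary 2.** *Both $\rho^=$ and $\rho^*$ are*

*(a) $\Theta(P\ln(1/\eta))$ if $k=1$;*

*(b) $\Theta(\ln(3P)+P/k)$ if $\eta=1/3$;*

*(c) $\Theta(\ln(P/\eta)+\min\{P,1/\eta\})$ if $k\ge\max\{P,1/\eta\}$.*

**Proof.** Theorem 1 gives the three orders for $\rho^=$. In (a), the two ratios coincide. In (b) and (c), Propositions 2 and 3 give matching lower bounds for $\rho^*$. ♦

## 5. The selection of intermediate points

The product $P\ln(1/\eta)$ arises because many long segments may all need the same truck. We now choose the points so that most long segments can go to a truck that already works on the same line.

**Theorem 2.** *If $k\ge200+26\ln\log_2(1/\eta)$, then $\rho^*(P,\eta,k)=O(P+\ln(1/\eta))$. For $P\le1/\eta$, no value of $k$ gives a smaller order.*

**Proof.** The last claim follows from Propositions 2 and 3. For the upper bound, fix $X$ as in Section 4. Proposition 7 with $k=1$ applies to every digitization. It services the short segments at cost $O(t(P+\ln(1/\eta)))$ per launching point, so only the long segments remain.

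If $t\le1$, then $h\ge1/2$ on the lines, and 48 equal segments per line are all short. Assume $t>1$, so that each launching point has at most $2t$ flights. Put

$$J=\lfloor\log_2(1/\eta)\rfloor,\qquad N=\lceil1+\ln J\rceil.$$

*(a) Cells.* Cut each line at time $\tau=0$ of its single-line flight, if that time falls within the service. Parametrize each resulting arc $\gamma$ by $s=\eta+|\tau|$, with $s\in[s_0,s_1]\subseteq[\eta,1]$. Put $g=h(\gamma(s_0))\ge s_0$. By (3) and the Lipschitz property,

$$\max\{s,\,g-s\}\le h(\gamma(s))\le g+s. \tag{6}$$

A *cell of level $j$* is a subarc with parameter interval $[2^{-j},2^{1-j}]\subseteq[g,s_1]$. The levels of an arc are consecutive integers in $\{1,\dots,J\}$. By (6), $2^{-j}\le h\le4\cdot2^{-j}$ on a cell, so it can be divided into 12 short segments.

The rest of the arc consists of a part with $s\le2g$ and a part with $s\ge s_1/2$. By (6), they can be divided into 48 and 12 short segments, respectively.

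*(b) Assigning cells to flights.* By (3), a flight spends a cost of at most $8\cdot2^{-j}$ servicing cells of level $j$. Apply Proposition 4 to each level. Every cell is assigned to a flight that services part of it, and each flight receives at most nine cells per level.

For a flight $f$, let $H_f=\max\{h(f(0)),\eta\}$ and $\ell_f=\lfloor\log_2(1/H_f)\rfloor\le J$. Suppose that $f$ starts at $d$ and receives a cell of level $j$, which it meets at $f(\tau)=\gamma(s)$. By (3), (6) and the Lipschitz property,

$$H_f\le2h(\gamma(s))\le8\cdot2^{-j},\qquad h_d(\gamma(s))\ge|\tau|\ge h(\gamma(s))-H_f\ge s-H_f. \tag{7}$$

The first inequality gives $\ell_f\ge j-3$. The second shows that one flight from $d$ can service any subarc of $\gamma$ contained in the cells of levels $j+1,\dots,\ell_f$. Indeed, such a subarc has its parameters in $[H_f,s]$. The flight goes to $\gamma(s)$, follows $\gamma$ for a cost of at most $s-H_f$, and returns the same way.

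Define the *reach* of the cell as $\max\{j,\ell_f\}+1$, and its *span* as its reach minus $j$. Spans lie in $\{1,\dots,J\}$. For a given flight, span 1 occurs at no more than four levels, and any other span at no more than one. Therefore

$$\sum_{\text{cells}}\frac1{\text{span}}\ \le\ 2Pt\cdot36(1+\ln J)\ \le\ 72PtN. \tag{8}$$

*(c) Choosing the points.* For an arc with cells, let $j_0$ be its smallest level. While $j_i$ is a level of the arc, let $j_{i+1}>j_i$ be the largest reach among its cells of level at most $j_i$. Call the arc *bad* if $j_0,\dots,j_{N+1}$ are all levels of it.

On an arc that is not bad, proceed as follows at each step $i$. Divide the cell of level $j_i$ into 12 short segments. Make the cells of levels $j_i+1,\dots,j_{i+1}-1$, if there are any, into one segment. By (b), this segment takes one flight from the launching point associated with a cell that defines $j_{i+1}$.

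No cell is used in this way twice, so each launching point makes at most $2t\cdot9J$ such flights. Each bad arc is left as one segment and serviced along its single-line flight. A line then has at most $2(60+13(N+1))\le k$ segments.

*(d) Counting bad arcs.* For a bad arc, put $\Delta_i=j_i-j_{i-1}\in[1,J]$ for $i=1,\dots,N+1$. For $i\le N$, a cell of level $j\in(j_{i-1},j_i]$ has span at most $j_{i+1}-j$. The contribution of the arc to (8) is thus at least

$$\sum_{i=1}^N\sum_{v=0}^{\Delta_i-1}\frac1{\Delta_{i+1}+v}\ \ge\ \sum_{i=1}^N\ln\Big(1+\frac{\Delta_i}{\Delta_{i+1}}\Big)\ \ge\ N\ln\Big(1+\Big(\frac{\Delta_1}{\Delta_{N+1}}\Big)^{1/N}\Big).$$

The last step uses the convexity of $y\mapsto\ln(1+e^y)$. Since $(\Delta_1/\Delta_{N+1})^{1/N}\ge J^{-1/N}\ge1/e$, the contribution exceeds $0.3N$. By (8), there are at most $240Pt$ bad arcs, and they cost $O(Pt)$ in total. ♦

**Remark 3.** Let $\ln(1/\eta)\le P\le1/\eta$. Theorem 2 gives a ratio $O(P)$ with $O(\ln\ln(1/\eta))$ points per line. By Theorem 1, equal spacing gives a ratio $O(P)$ only if $k+1\ge(1/\eta)^{\Omega(1)}$. The points in Theorem 2 depend on $X$, so the theorem establishes their existence and does not compute them from the instance alone.

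## 6. Conclusions

We have determined, up to absolute constants, how much a continuous solution of the MM-MT-dLARP with margin $\eta$ can improve on the optimum with equally spaced points. The gain over the model without intermediate points can reach the order $P\ln(1/\eta)$, and no more. With margin $1/3$, about $P/\ln(3P)$ equal segments per line reduce the worst-case loss to the order $\ln(3P)$. No larger number of points, and no other placement, reduces that order. With small margins, selecting the points from a solution can be much more economical, which supports the adaptive approach of Corberán et al. (2025). Corollary 1 shows, however, that the failure of midpoints does not certify that little remains to be gained.

These are worst-case results with unoptimized constants, and they do not predict the gain on random benchmarks. Our lower bounds use folded lines serviced at deadheading speed, so smaller ratios may hold for gently curved lines or slower service. We also leave open the order of $\rho^*$ outside the ranges of Corollary 2 and Theorem 2. In particular, we do not know whether a constant number of selected points per line suffices in Theorem 2.
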